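\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\calS}{\mathcal S}
\newcommand{\calC}{\mathcal C}
\newcommand{\calA}{\mathcal A}
\newcommand{\calP}{\mathcal P}
\newcommand{\calU}{\mathcal U}
\newcommand{\calT}{\mathcal T}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\title[An exact Folk Theorem for $G$-games]{An exact Folk Theorem for repeated $G$-games under minimal information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines all the equilibrium payoffs of an infinitely repeated $G$-game under minimal information. Each coalition walks on its own finite connected graph, observes nothing about the others, and maximizes the expected liminf of its average payoffs. For any number of coalitions, the equilibrium payoffs form the intersection of an explicit sequence of polytopes. For complete graphs one polytope suffices, whereas for general graphs membership is undecidable. With two coalitions, independent nonhomogeneous Markov chains attain every equilibrium payoff and sustain every correlated equilibrium of the one-shot game. With three coalitions, Markov chains may not suffice, and an equilibrium payoff may lie below the one-shot minmax level.

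\medskip\noindent
\emph{Keywords:} Repeated games; Graphs; Folk Theorem; Markov chains; Undecidability.

\medskip\noindent
\emph{AMS MSC 2020:} 91A20, 91A43, 60J20, 03D35.
\end{abstract}

\maketitle

\section{Introduction}

We study repeated games in which changing strategy takes time. The players are grouped into fixed coalitions, and the strategies of each coalition are the nodes of a finite connected graph. Between two stages, a coalition can cross at most one edge. These are the repeated $G$-games of Cerqueti and De Santis \cite{CD}. One may think of teams that travel through a territory without seeing one another, and whose earnings depend on the positions of all the teams.

The Folk Theorem of \cite[Theorem 6 and Corollary 1]{CD} concerns an infinite horizon and \emph{minimal information}: a coalition knows only the time and its own past. A play is evaluated by the liminf of its average payoffs, and the expectation is taken afterwards. The theorem says that each mixed equilibrium of the one-shot game is reproduced by an equilibrium of the repeated game made of independent Markov chains. It does not say which other outcomes are possible. The later paper \cite{CD2} develops the Monte Carlo part of the construction.

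We give the full answer in the same model. A vector is an equilibrium payoff if and only if it has, for each coalition and each large length $L$, a \emph{certificate}. This is a law on pairs of walks of length $L$ that satisfies finitely many explicit linear inequalities. We do not assume that the equilibria are Markovian or that their average payoffs converge. The existence result of \cite{CD} corresponds to the simplest certificates, formed by two independent constant walks.

The closest earlier characterizations known to us are due to Lehrer. He described the \emph{lower} equilibrium payoffs of repeated games with nonobservable actions, for two players in \cite{L89} and for any number of players with semi-standard information in \cite{L90}; see also \cite{L92} and the survey \cite{RT}. We borrow from him the idea of deterring one player at a time, over periods that dwarf the whole past. For two coalitions on complete graphs, our equilibria are essentially an instance of this idea. In those works, however, moves are unconstrained, and the liminf is taken \emph{after} the expectation. The order matters. With Lehrer's criterion and no signals, every player secures the minmax level against independent opponents, by replying optimally at each stage. With the criterion of \cite{CD} this fails. We show that independent coalitions can act in a correlated way infinitely often, while acting at cross purposes only finitely often, and that the certificates describe exactly what they can achieve in this way. To our knowledge, the characterization is new for three or more coalitions even on complete graphs.

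Players who control separate state variables also appear in the product games of \cite{FSV}, where play is observed. Related zero-sum models are those with switching costs \cite{TVZ} and the non-alternating mean payoff games of \cite{MY}. Undecidability of equilibrium problems with mean payoffs is known for games with a jointly controlled state \cite{UW,Bou}. We prove it for two coalitions that move separately on undirected graphs.

The paper proceeds as follows. Section 2 recalls the model. Section 3 is static, and defines the certificates and their polytopes.

Section 4 has four subsections. The first turns certificates into independent random walks. The second contains the main result, Theorem \ref{main}, and its one-polytope form for complete graphs. The third shows that Markov chains attain all the equilibrium payoffs for two coalitions, but not always for three (Theorem \ref{markov}), and characterizes the limit empirical distributions of equilibria (Corollary \ref{distr}). The fourth shows that, for general graphs, no algorithm can replace the infinite sequence of tests in Theorem \ref{main} (Theorem \ref{undec}). Section 5 concludes.

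\section{Definition of a repeated $G$-game}

Fix a coalition structure $\calC=\{C_1,\dots,C_r\}$ with $r\ge2$, and identify the coalitions with the elements of $R=\{1,\dots,r\}$. Coalition $i$ has a finite strategy set $\calS_i$, a connected undirected graph $G_i$ on $\calS_i$, and a payoff $\Pi_i:\calS\to\R$, where $\calS=\prod_i\calS_i$. Every node counts as adjacent to itself. The graph $G$ on $\calS$ is the strong product of the $G_i$, so two profiles are adjacent when all their components are. In the terminology of \cite{CD}, $G$ is connected and $\calC$-decomposable. These assumptions hold throughout. We put
\[
D=\max\{1,\operatorname{diam}G_1,\dots,\operatorname{diam}G_r\},\quad
\Delta_i=\max\Pi_i-\min\Pi_i,\quad \kappa_i=(D-1)\Delta_i .
\]

A \emph{walk} is a finite or infinite sequence $w(0),w(1),\dots$ whose consecutive terms are adjacent. Its \emph{length} is the number of its terms. Let $W_i^L$ be the set of walks of length $L$ in $G_i$, and let $W^L=\prod_iW_i^L$. For a walk $w$ in $G$ we write, whenever these are defined,
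\[
\Pi_j^{(t)}(w)=\frac1t\sum_{m=0}^{t-1}\Pi_j(w(m)),\qquad
\Pi_j^{(\infty)}(w)=\liminf_{t\to\infty}\Pi_j^{(t)}(w).
\]
For two walks $y,z$ of equal length and $J\subset R$, the walk $[y,z;J]$ has components $z_j$ for $j\in J$ and $y_j$ for $j\notin J$. The subscript $-i$ denotes all the components other than the $i$-th.

Under minimal information, a plan of coalition $i$ is a random infinite walk $X_i$ in $G_i$, with an arbitrary law. The plans of different coalitions are independent. The next definition is \cite[Definition 7]{CD}.

\begin{definition}\label{eq}
A profile $X=(X_1,\dots,X_r)$ of independent plans is a \emph{$\calC$-equilibrium} if
\[
\E\,\Pi_i^{(\infty)}(X)\ge \E\,\Pi_i^{(\infty)}(\tilde X_i,X_{-i})
\]
for every $i$ and every plan $\tilde X_i$ independent of $X_{-i}$. Its payoff is $(\E\,\Pi_j^{(\infty)}(X))_{j\in R}$. The set of these payoffs is denoted by $\calU(G)$.
\end{definition}

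The initial profile may be chosen by the coalitions, or it may be a given profile assigned by a referee. These are the cases $(P_0)$ and $(R_0)$ of \cite{CD}, and all our results hold in both. Indeed, our equilibria start from any prescribed profile. Moreover, a deviation can be made to start at any node by changing its first $D$ terms, which does not affect its payoff.

We say that a profile $X$ of independent plans \emph{enforces} $u\in\R^r$ if, for every $i$,
\begin{align}
&\Pi_i^{(\infty)}(X)\ge u_i\quad\text{a.s.},\label{E1}\\
&\E\,\Pi_i^{(\infty)}(x_i,X_{-i})\le u_i\quad\text{for every deterministic infinite walk $x_i$ in $G_i$.}\label{E2}
\end{align}

\begin{rem}\label{enf}
By Fubini's theorem, \eqref{E2} extends to all plans independent of $X_{-i}$, including $X_i$. Hence a profile that enforces $u$ is a $\calC$-equilibrium, and $\Pi_i^{(\infty)}(X)=u_i$ almost surely for every $i$.
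\end{rem}

\section{Certificates}

This section involves only distributions on finite sets.

\begin{definition}\label{cert}
Let $u\in\R^r$, $i\in R$, $L\ge1$ and $\eta\ge0$. An \emph{$(i,L,\eta)$-certificate} for $u$ is a pair $(Y,Z)$ of random elements of $W^L$, with an arbitrary joint law, such that
\begin{align}
\E\,\Pi_j^{(L)}([Y,Z;J])&\ge u_j &&\text{for all $j\in R$ and $J\subset R\setminus\{i\}$,}\label{C1}\\
\E\,\Pi_i^{(L)}(d(Y),Z_{-i})&\le u_i+\eta &&\text{for all maps $d:W^L\to W_i^L$.}\label{C2}
\end{align}
We denote by $\calP_L$ the set of vectors that have an $(i,L,\kappa_i/L)$-certificate for every $i$, and by $\calP$ the set of vectors that have an $(i,1,0)$-certificate for every $i$. We call $u$ \emph{certified} if, for every $i$ and every $\varepsilon>0$, it has an $(i,L,\varepsilon)$-certificate with $L\ge1/\varepsilon$.
\end{definition}

One should read $Y$ as a default play, and $Z_{-i}$ as a correlated play directed against $i$. By \eqref{C2}, coalition $i$ is held down even if it knows the default. By \eqref{C1}, nobody falls below $u$, whichever subset of the opponents of $i$ switches from $Y$ to $Z$. The component $Z_i$ plays no role.

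Both conditions are finite systems of linear inequalities in $u$ and the law $\rho$ of $(Y,Z)$, and they force $\min\Pi_i-\eta\le u_i\le\max\Pi_i$. Thus $\calP_L$ and $\calP$ are polytopes. Condition \eqref{C2} can also be written as
\begin{equation}\label{C2bis}
\sum_{y\in W^L}\ \max_{v\in W_i^L}\ \sum_{z\in W^L}\rho(y,z)\,\Pi_i^{(L)}(v,z_{-i})\le u_i+\eta .
\end{equation}
Since $W^1=\calS$, the polytope $\calP$ does not depend on the graph. By \eqref{C2bis}, it is the projection of a linear system with a number of variables and constraints polynomial in $|\calS|$ and $2^r$.

\begin{lemma}\label{const}
If $(Y,Z)$ is an $(i,1,0)$-certificate for $u$, then the constant walks of length $L$ at $Y$ and at $Z$ form an $(i,L,0)$-certificate for $u$. In particular, every $u\in\calP$ is certified.
\end{lemma}
\begin{proof}
Condition \eqref{C1} is unchanged. Each term of the walk chosen by $d$ is a function of $Y$. So \eqref{C2} follows by averaging $L$ instances of the same condition for length one.
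\end{proof}

\section{Independent walks on graphs and the Folk Theorem}

\subsection{From certificates to independent walks}

Fix an initial profile $o\in\calS$. A \emph{loop} is a finite walk that starts and ends at $o$, or at $o_j$ for a walk in $G_j$. Loops can be concatenated freely. For $L>2D$ and $w\in W_j^L$, fix a loop $w^\circ\in W_j^L$ that differs from $w$ only in its first $D$ and last $D$ terms. We apply this operation to profiles componentwise. Applying it to any set of components changes $\Pi_j^{(L)}$ by at most $2D\Delta_j/L$.

We first replace a certificate by a finite list of loops.

\begin{lemma}\label{table}
Let $u$ be certified, $i\in R$ and $\varepsilon>0$. There exist $n,p\ge1$ and loops $\omega^0,\omega^1,\dots,\omega^n\in W^p$ such that
\begin{align}
\Pi_j^{(p)}([\omega^0,\omega^a;J])&\ge u_j-\varepsilon &&\text{for } 1\le a\le n,\ j\in R,\ J\subset R\setminus\{i\},\label{T1}\\
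\frac1n\sum_{a=1}^n\Pi_i^{(p)}(v,\omega^a_{-i})&\le u_i+\varepsilon &&\text{for } v\in W_i^p.\label{T2}
\end{align}
\end{lemma}
\begin{proof}
Take an $(i,L,\varepsilon/3)$-certificate with $L>2D$ and $2D\Delta_j/L\le\varepsilon/3$ for all $j$. Perturb its law to a rational one, changing the left-hand sides of \eqref{C1} and \eqref{C2} by at most $\varepsilon/3$. For suitable $k$ and $n$, the walk $Y$ is now uniform on a list $y^1,\dots,y^k$ and, given $Y=y^c$, the walk $Z$ is uniform on a list $(z^{c,e}:e\in\Z_n)$. The lists may contain repetitions.

Let $p=knL$, and divide $p$ times into blocks of length $L$ indexed by the pairs $(c,e)$. On the block $(c,e)$, let $\omega^0$ equal $(y^c)^\circ$, and let $\omega^a$ equal $(z^{c,e+a})^\circ$ for $1\le a\le n$. Omitting the operation $\circ$ changes the left-hand sides of \eqref{T1} and \eqref{T2} by at most $\varepsilon/3$, so we compute without it.

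For fixed $a$, averaging over $(c,e)$ shows that the left-hand side of \eqref{T1} is $\E\,\Pi_j^{(L)}([Y,Z;J])$. For fixed $(c,e)$, let $v'\in W_i^L$ be the corresponding block of $v$. The mean payoff of $i$ on this block, averaged over $a$, is
\[
\E\big(\Pi_i^{(L)}(v',Z_{-i})\mid Y=y^c\big)\le\max_{v''\in W_i^L}\E\big(\Pi_i^{(L)}(v'',Z_{-i})\mid Y=y^c\big).
\]
The average of these maxima is the left-hand side of \eqref{C2bis}, which is at most $u_i+2\varepsilon/3$.
\end{proof}

To use \eqref{T2}, the opponents of $i$ must sometimes follow a common index $a$ that $i$ cannot predict. To use \eqref{T1}, they must avoid following two different nonzero indices at once. The next lemma meets both requirements with independent randomness.

\begin{lemma}\label{labels}
Let $i\in R$, $n\ge1$ and $\delta\in(0,1)$. There exist a finite set $\Phi$, independent random maps $\ell_j:\Phi\to\{0,1,\dots,n\}$ for $j\ne i$, and an event $\Gamma$ with $\PP(\Gamma)\ge1-\delta$, such that the following hold.
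\begin{itemize}
\item[(i)] On $\Gamma$, for every $\varphi\in\Phi$, the nonzero values among the $\ell_j(\varphi)$, $j\neq i$, are all equal.
\item[(ii)] On $\Gamma$, the set $K=\{(\varphi,a):a\ge1,\ \ell_j(\varphi)=a\text{ for all }j\ne i\}$ is nonempty. For every deterministic $g:\Phi\times\{1,\dots,n\}\to\R$,
\[
\E\Big(\min_{K}g\ \Big|\ \Gamma\Big)\le\frac1{n|\Phi|}\sum_{\varphi\in\Phi}\sum_{a=1}^ng(\varphi,a).
\]
\end{itemize}
\end{lemma}
\begin{proof}
In the cube $\{1,\dots,r\}^n$ consider the slices $H_{j,a}=\{x:x_a=j\}$, each of size $r^{n-1}$. For fixed $a$ they are pairwise disjoint. For fixed $j$ they are distinct, since $r\ge2$. If $a\ne b$, then $H_{j,a}\cap H_{k,b}\ne\emptyset$ for all $j,k$.

Take an integer $M\ge r^{2n}/\delta$, and let $\Phi$ be the set of injections of the cube into $\{1,\dots,M\}$. Let $\Theta_j$, $j\ne i$, be independent uniform subsets of $\{1,\dots,M\}$ of size $r^{n-1}$. Put $\ell_j(\varphi)=a$ if $\Theta_j=\varphi(H_{j,a})$, and $\ell_j(\varphi)=0$ if there is no such $a$. Let $\Gamma$ be the event that the $\Theta_j$ are pairwise disjoint. Two of these sets meet with probability at most $r^{2n-2}/M$, so $\PP(\Gamma)\ge1-\delta$.

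If $\ell_j(\varphi)$ and $\ell_k(\varphi)$ are nonzero and different, then $\Theta_j\cap\Theta_k\ne\emptyset$. This proves (i).

Let $\mathcal D$ be the set of families $(\theta_j)_{j\ne i}$ of pairwise disjoint subsets of size $r^{n-1}$. The map
\[
(\varphi,a)\longmapsto(\varphi(H_{j,a}))_{j\ne i}
\]
takes values in $\mathcal D$ and commutes with the permutations of $\{1,\dots,M\}$. These act transitively on $\mathcal D$, so all the fibres have the same positive size. Given $\Gamma$, the family $(\Theta_j)_{j\neq i}$ is uniform on $\mathcal D$, and $K$ is its fibre. Bounding the minimum of $g$ on $K$ by its mean on $K$ gives (ii).
\end{proof}

\begin{prop}\label{suff}
Every certified vector is enforced by a profile of independent plans starting at $o$.
\end{prop}
\begin{proof}
Let $u$ be certified, and let $i_1,i_2,\dots$ run cyclically through $R$. For $m\ge1$, apply Lemma \ref{table} with $i=i_m$ and $\varepsilon=1/m$. This gives $n_m$, $p_m$ and loops $\omega^{m,a}$. Then apply Lemma \ref{labels} with $i_m$, $n_m$ and $\delta=2^{-m}$, independently for different $m$. This gives $\Phi_m$, $\ell_j^m$, $\Gamma_m$ and $K_m$.

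Divide time into consecutive \emph{levels} $m=1,2,\dots$, and divide level $m$ into \emph{phases} indexed by $\Phi_m$, in a fixed order. If a phase of level $m$ starts at time $t$, its length is the least multiple of $p_m$ that is at least $m\max\{t,p_{m+1}\}$. This schedule is deterministic. During phase $\varphi$, coalition $i_m$ repeats its component of $\omega^{m,0}$, and each $j\ne i_m$ repeats its component of $\omega^{m,a}$ with $a=\ell_j^m(\varphi)$. The resulting walk $X_j$ depends only on the maps $\ell^m_j$ of coalition $j$. Hence the plans are independent.

We check \eqref{E1}. By the Borel--Cantelli lemma, almost surely $\Gamma_m$ occurs for all large $m$. On $\Gamma_m$, Lemma \ref{labels}(i) shows that each phase of level $m$ repeats a loop of the form $[\omega^{m,0},\omega^{m,a};J]$ with $J\subset R\setminus\{i_m\}$. By \eqref{T1}, each complete repetition gives every $j$ a mean payoff of at least $u_j-1/m$. At a time $t$ of level $m\ge2$, the unfinished repetition has length at most $p_m\le t/(m-1)$. This proves \eqref{E1}.

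We check \eqref{E2}. Fix $i$, a deterministic walk $x_i$, and a level $m$ with $i_m=i$. Let $g(\varphi,a)$ be the mean payoff of $i$ over phase $\varphi$ when $i$ follows $x_i$ and the others repeat $\omega^{m,a}_{-i}$. Applying \eqref{T2} to each repetition gives
\[
\frac1{n_m}\sum_{a=1}^{n_m}g(\varphi,a)\le u_i+\frac1m,\qquad\varphi\in\Phi_m .
\]
Let $t_\varphi$ be the number of stages played by the end of phase $\varphi$, and put
\[
\xi_m=\min_{\varphi\in\Phi_m}\Pi_i^{(t_\varphi)}(x_i,X_{-i}).
\]
The stages before phase $\varphi$ form a fraction at most $1/m$ of the first $t_\varphi$ stages. So $\xi_m\le g(\varphi,a)+\Delta_i/m$ for every $(\varphi,a)\in K_m$. Since $\xi_m$ takes values in an interval of length $\Delta_i$, Lemma \ref{labels}(ii) gives
\[
\E\,\xi_m\le\E(\xi_m\mid\Gamma_m)+2^{-m}\Delta_i\le u_i+\frac{1+\Delta_i}m+2^{-m}\Delta_i .
\]
Finally, $\Pi_i^{(\infty)}(x_i,X_{-i})\le\liminf\xi_m$ along the levels with $i_m=i$. Fatou's lemma yields \eqref{E2}.
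\end{proof}

\subsection{Equilibrium payoffs}

We can now state the main result.

\begin{theorem}\label{main}
Consider an infinitely repeated $G$-game with $r\ge2$ coalitions and minimal information, where $G$ is finite, connected and $\calC$-decomposable. For $u\in\R^r$, the following are equivalent:
\begin{itemize}
\item[a.] $u$ is the payoff of a $\calC$-equilibrium;
\item[b.] $u\in\calP_L$ for every $L\ge D$;
\item[c.] $u$ is certified;
\item[d.] some $\calC$-equilibrium $X$ satisfies $\Pi_j^{(\infty)}(X)=u_j$ almost surely, for every $j$.
\end{itemize}
In particular, $\calU(G)=\bigcap_{L\ge D}\calP_L$ is compact and convex.
\end{theorem}
\begin{proof}
Clearly b.\ implies c., and d.\ implies a. Proposition \ref{suff} and Remark \ref{enf} show that c.\ implies d. It remains to prove that a.\ implies b.

Let $X$ be a $\calC$-equilibrium with payoff $u$. Fix $i$ and $L\ge D$, and put $c=u_i+\kappa_i/L$. For an infinite walk $w$ and $b\ge0$, write $w^{[b]}=(w(bL),\dots,w(bL+L-1))$. Let $\mathcal Q$ be the set of sequences $q=(q_b)_{b\ge0}$ of distributions on $W_i^L$. It is compact in the product topology. Define the random variables
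\[
F_k(q)=\frac1k\sum_{b=0}^{k-1}\sum_{v\in W_i^L}q_b(v)\,\Pi_i^{(L)}(v,X_{-i}^{[b]}),\qquad k\ge1 .
\]

\emph{Step 1: deviations by blocks.} Given $q$, draw independent walks $V_b$ with laws $q_b$, independently of $X$. For $b\ge1$, change the first $D-1$ terms of $V_b$ so that they connect the last term of $V_{b-1}$ to $V_b(D-1)$. The last terms are not changed, because $L\ge D$. The concatenation is a plan $\tilde X_i$, and the changes cost at most $\kappa_i$ per block. Conditionally on $X_{-i}$, the strong law for bounded independent variables gives
\[
\frac1k\sum_{b<k}\Pi_i^{(L)}(V_b,X_{-i}^{[b]})-F_k(q)\longrightarrow0\quad\text{a.s.},
\]
where the $V_b$ are the unchanged walks. Thus $\Pi_i^{(\infty)}(\tilde X_i,X_{-i})\ge\liminf_kF_k(q)-\kappa_i/L$ almost surely. Since $X$ is a $\calC$-equilibrium,
\begin{equation}\label{blocks}
\E\liminf_{k\to\infty}F_k(q)\le c,\qquad q\in\mathcal Q .
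\end{equation}

\emph{Step 2: one random horizon for all deviations.} Fix $n\ge1$. For $m\ge n$, the functions $\Psi_m(q)=\E\min_{n\le k\le m}F_k(q)$ are continuous. They decrease to $\E\inf_{k\ge n}F_k(q)$, which is at most $c$ by \eqref{blocks}. The open sets $\{\Psi_m<c+1/n\}$ therefore increase and cover $\mathcal Q$. By compactness, one of them equals $\mathcal Q$. Fix such an $m$.

Consider the kernels $\lambda$ that assign a distribution on $\{n,\dots,m\}$ to each possible value of the first $mL$ terms of $X_{-i}$. The function
\[
(q,\lambda)\longmapsto\E\sum_{k=n}^m\lambda(k\mid X_{-i})F_k(q)
\]
is affine in $(q_0,\dots,q_{m-1})$ and affine in $\lambda$, and both variables range over polytopes. Its minimum over $\lambda$ is $\Psi_m(q)$. By the minimax theorem, there is a kernel $\lambda$ such that a random integer $\tau$, drawn from $\lambda(\cdot\mid X_{-i})$ given $X$, satisfies
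\begin{equation}\label{horizon}
\E\,F_\tau(q)\le c+\frac1n,\qquad q\in\mathcal Q .
\end{equation}

\emph{Step 3: the certificate.} Given $(X,\tau)$, let $B$ be uniform on $\{0,\dots,\tau-1\}$. Let $\hat X$ be a copy of $X$ independent of $(X,\tau,B)$. Set
\[
Y=\hat X^{[B]},\qquad Z=X^{[B]} .
\]
For a map $d:W^L\to W_i^L$, let $q_b$ be the law of $d(\hat X^{[b]})$. The independence of $\hat X$ and \eqref{horizon} give
\begin{equation}\label{n1}
\E\,\Pi_i^{(L)}(d(Y),Z_{-i})=\E\,F_\tau(q)\le c+\frac1n .
\end{equation}
For every $J$, the process $[\hat X,X;J]$ has the same law as $X$, because the components of $X$ are independent. Averaging over $B$ and using $\tau\ge n$, we get
\begin{equation}\label{n2}
\E\,\Pi_j^{(L)}([Y,Z;J])=\E\,\Pi_j^{(\tau L)}([\hat X,X;J])\ge\E\inf_{t\ge nL}\Pi_j^{(t)}(X).
\end{equation}
The last term tends to $u_j$ as $n\to\infty$. The laws of $(Y,Z)$ live on the finite set $W^L\times W^L$, so they have a limit point as $n\to\infty$. By \eqref{n1} and \eqref{n2}, it is the law of an $(i,L,\kappa_i/L)$-certificate.
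\end{proof}

\begin{corollary}\label{complete}
In the setting of Theorem \ref{main}, $\calP\subset\calU(G)$. Equality holds if $G$ is complete.
\end{corollary}
\begin{proof}
The inclusion follows from Lemma \ref{const}. If $G$ is complete, then $D=1$ and $\kappa_i=0$, so $\calU(G)\subset\calP_1=\calP$.
\end{proof}

Thus connected graphs retain all the equilibrium payoffs of the unconstrained game. They can also create new ones.

\begin{example}
Let $G_1$ be the path $a-b-c$, and let $G_2$ be complete on $\{0,1\}$. The nonzero payoffs are
\[
\Pi_1(a,0)=\Pi_1(c,1)=2,\qquad\Pi_1(b,1)=1,\qquad\Pi_2(a,0)=\Pi_2(b,1)=1 .
\]
Alternating between $(a,0)$ and $(b,1)$ is a $\calC$-equilibrium with payoff $(3/2,1)$, since coalition 1 cannot collect more than $3$ in two consecutive stages. This vector is not in $\calP$. Indeed, in a $(1,1,0)$-certificate, \eqref{C1} forces $(Y_1,Z_2)\in\{(a,0),(b,1)\}$. Then $Y$ reveals $Z_2$, and some map $d$ earns $2$.
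\end{example}

The next example shows the effect of Lemma \ref{labels}.

\begin{example}\label{below}
Take complete graphs on $\calS_1=\{0,1\}$ and $\calS_2=\calS_3=\{0,1,*\}$. Let $\Pi_1=-1$ if $s_1=s_2=s_3$, let $\Pi_2=\Pi_3=-1$ if $\{s_2,s_3\}=\{0,1\}$, and let all other payoffs be zero. Any two distributions $p,p'$ on $\{0,1,*\}$ satisfy
\begin{equation}\label{quarter}
\min_{c\in\{0,1\}}p(c)p'(c)\le\sqrt{p(0)p(1)p'(0)p'(1)}\le\frac14 .
\end{equation}
So coalition 1 can obtain at least $-1/4$ against any independent mixed strategies in the one-shot game. Nevertheless, $(-1/2,0,0)\in\calU(G)$. For $i=1$, take $Y=(0,*,*)$ and $Z=(0,\xi,\xi)$, where $\xi$ is a fair bit. For $i=2,3$, take $Y=Z=(0,*,*)$. These are $(i,1,0)$-certificates.
\end{example}

\subsection{Markov chains and empirical distributions}

As in \cite{CD}, Markov chains may be nonhomogeneous, and the chain of coalition $j$ has state space $\calS_j$. We call a certificate for coalition $i$ \emph{of product type} if the walks $Z_j$, $j\ne i$, are conditionally independent given $Y$.

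\begin{prop}\label{prod}
If $u$ is certified by certificates of product type, then $u$ is enforced by independent Markov chains starting at $o$.
\end{prop}
\begin{proof}
Let $i_m$ run cyclically through $R$. For each $m$, take an $(i_m,L,1/m)$-certificate of product type with $L>2D$ and $2D\Delta_j/L\le1/m$ for all $j$. Keep the conditional law of $Z$ given $Y$, and perturb the law of $Y$ within its support so that it is uniform on a list $y^1,\dots,y^k$. We can do so while changing the left-hand sides of \eqref{C1} and \eqref{C2} by at most $1/m$.

A \emph{cycle} consists of $k$ blocks of length $L$, and has length $p_m=kL$. In block $c$, coalition $i_m$ plays $(y^c_{i_m})^\circ$. Each $j\ne i_m$ plays a Markov chain whose pairs of consecutive terms have the same laws as those of $Z_j^\circ$ given $Y=y^c$. Such a chain is almost surely a loop. All the chains are independent, across blocks and across coalitions. Level $m$, starting at time $t_m$, repeats its cycle at least once, and until the time is at least $\max\{mt_m,p_{m+1}^2\}$. Since all blocks start and end at $o$, the resulting plans $X_j$ are independent Markov chains.

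By the product assumption, at each time of block $c$ the opponents of $i_m$ have the same joint law as the corresponding term of $Z^\circ_{-i_m}$ given $Y=y^c$. Hence \eqref{C1}, with $J=R\setminus\{i_m\}$, shows that the expected mean payoff of each $j$ over a cycle is at least $u_j-2/m$. By \eqref{C2bis}, a deterministic walk of $i_m$ has expected mean payoff at most $u_{i_m}+3/m$ over a cycle. For large $t$, all the cycles begun by time $t$ have length at most $\sqrt t$. Since also $t_m/t_{m+1}\le1/m$, we obtain
\[
\liminf_{t\to\infty}\E\,\Pi_i^{(t)}(X)\ge u_i\ge\liminf_{t\to\infty}\E\,\Pi_i^{(t)}(x_i,X_{-i})
\]
for every $i$ and every deterministic $x_i$.

In both plays, different cycles contribute independently. If $\Delta_i>0$, Hoeffding's inequality shows that, for large $t$, each of the two averages differs from its expectation by more than $\varepsilon$ with probability at most $2\exp(-2\varepsilon^2\sqrt t/\Delta_i^2)$. These bounds are summable, so the differences tend to zero almost surely. This is trivial if $\Delta_i=0$. Conditions \eqref{E1} and \eqref{E2} follow.
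\end{proof}

\begin{theorem}\label{markov}
In the setting of Theorem \ref{main}:
\begin{itemize}
\item[a.] if $r=2$, every $u\in\calU(G)$ is the almost sure payoff of a $\calC$-equilibrium made of independent Markov chains;
\item[b.] there is a game with $r=3$ in which some $u\in\calU(G)$ is not the payoff of any $\calC$-equilibrium made of Markov chains.
\end{itemize}
\end{theorem}
\begin{proof}
For $r=2$ every certificate is of product type. So a.\ follows from Theorem \ref{main} and Proposition \ref{prod}.

We prove b. Let $G_1$ be the triangle on $\gamma,\beta_0,\beta_1$, with a further node $\alpha$ joined only to $\gamma$. Let $G_2$ and $G_3$ be complete on $\{0,1,*\}$. The nonzero payoffs of coalition 1 are
\[
\Pi_1(\alpha,*,*)=1,\qquad\Pi_1(\beta_c,s_2,s_3)=4\quad\text{for }(s_2,s_3)\in\{0,1\}^2\setminus\{(c,c)\}.
\]
Let $\Pi_2=\Pi_3=0$ if exactly one of $s_2,s_3$ is $*$, and $\Pi_2=\Pi_3=1$ otherwise. Put $u=(2/3,1,1)$.

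For $L$ divisible by $3$ and a fair bit $\xi$, let $Z$ repeat the three profiles
\[
(\alpha,*,*),\quad(\alpha,\xi,\xi),\quad(\alpha,*,*).
\]
Let $Y$ be the same walk with $\xi$ replaced by $0$. Every $[Y,Z;J]$ has mean payoff $u$. In each group of three stages, a fixed walk of coalition 1 earns at most $2$ in expectation: if its middle term is some $\beta_c$, then neither of the other terms is $\alpha$, and otherwise the middle stage pays nothing. The other coalitions never earn more than $1$ in a stage. So $(Y,Z)$ is an $(i,L,0)$-certificate for each $i$, and $u\in\calU(G)$.

Suppose that a $\calC$-equilibrium $X$ made of Markov chains has payoff $u$. Since $u_2=1$, the sets $\{t:X_2(t)=*\}$ and $\{t:X_3(t)=*\}$ almost surely differ by a set of density zero. By independence and Fubini's theorem, we can fix a realization $\calT$ of the second set from which the first almost surely differs by density zero. Then both sets have this property with respect to the deterministic set $\calT$.

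Coalition 1 deviates as follows. At $t\in\calT$, it plays $\alpha$ if $t-1,t+1\in\calT$, and $\gamma$ otherwise. At $t\notin\calT$, it plays $\beta_{c_t}$, where $c_t$ is chosen as follows.
\begin{itemize}
\item If $t-1\in\calT$, choose $c_t$ so that the transition probabilities of $X_2$ and $X_3$ from $*$ at time $t-1$ to $c_t$ at time $t$ have product at most $1/4$. This is possible by \eqref{quarter}. Let $N_t$ be the indicator of the event that both chains make this transition.
\item If $t-1\notin\calT$, let $c_t$ be a fresh fair bit. Let $N_t$ be the indicator of $X_2(t)=X_3(t)=c_t$.
\end{itemize}
This is a walk in $G_1$. Given the play before $t$, the mean of $N_t$ is at most $1/4$ in the first case, by the Markov property and independence. It is at most $1/2$ in the second case.

Almost surely, outside a set of times of density zero, the deviation earns $1$ when it plays $\alpha$ and $4-4N_t$ at $t\notin\calT$. Define $g(t)=1$ when it plays $\alpha$, $g(t)=0$ when it plays $\gamma$, and $g(t)=3$ or $2$ in the two cases above, respectively. By the strong law for bounded martingale differences, its payoff is almost surely at least $\liminf_t\frac1t\sum_{m<t}g(m)$. Each maximal interval of $\calT$ contains at most two times with $g=0$ and, if finite, is followed by a time with $g=3$. Hence $\sum_{m<t}g(m)\ge t-2$. The deviation earns at least $1>2/3$, a contradiction.
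\end{proof}

Say that a $\calC$-equilibrium \emph{sustains} a distribution $\mu$ on $\calS$ if its empirical distribution converges almost surely to $\mu$. Recall that $\mu$ is a \emph{correlated equilibrium} \cite{Aum} if
\[
\sum_s\mu(s)\Pi_i(d(s_i),s_{-i})\le\E_\mu(\Pi_i)
\]
for every $i$ and every map $d:\calS_i\to\calS_i$. The \emph{mixed $\calC$-equilibria} of \cite{CD} are the mixed Nash equilibria of the one-shot game among the coalitions.

\begin{corollary}\label{distr}
In the setting of Theorem \ref{main}, the following hold.
\begin{itemize}
\item[a.] A distribution $\mu$ is sustained by some $\calC$-equilibrium if and only if, for every $i$ and $L\ge D$, there is a pair $(Y,Z)$ that satisfies \eqref{C2} with $u_i=\E_\mu(\Pi_i)$ and $\eta=\kappa_i/L$, and such that
\begin{equation}\label{occ}
\frac1L\sum_{t<L}\PP\big([Y,Z;J](t)=s\big)=\mu(s),\qquad s\in\calS,\ J\subset R\setminus\{i\}.
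\end{equation}
If $G$ is complete, it is enough to consider $L=1$.
\item[b.] Every mixed $\calC$-equilibrium is sustained by a $\calC$-equilibrium made of Markov chains.
\item[c.] If $r=2$, the same holds for every correlated equilibrium. If in addition $G$ is complete, no other distribution is sustained by a $\calC$-equilibrium.
\end{itemize}
\end{corollary}
\begin{proof}
For each $s\in\calS$, add two coalitions that have a single strategy and payoffs $\mathbf 1_{\{s\}}$ and $-\mathbf 1_{\{s\}}$. This changes neither $D$ nor the equilibria. Let $u$ be the vector of the $\mu$-means of all the payoffs, old and new. By the equivalence of a.\ and d.\ in Theorem \ref{main}, $\mu$ is sustained exactly when $u$ is an equilibrium payoff of the enlarged game. For an added coalition $i$, taking $Y=Z$ with law $\mu$ gives an $(i,1,0)$-certificate of product type. For an original coalition, \eqref{C1} in the enlarged game is equivalent to \eqref{occ}. So a.\ follows from Theorem \ref{main}, Lemma \ref{const} and Corollary \ref{complete}.

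By Lemma \ref{const} and Proposition \ref{prod}, the existence claims in b.\ and c.\ only require $(i,1,0)$-certificates of product type for the original coalitions. For b., take $Y$ and $Z$ independent, each with law $\mu$. For c., let $\{i,j\}=\{1,2\}$. Take $Z$ with law $\mu$, put $Y_i=Z_i$, and let $Y_j$ be a conditionally independent copy of $Z_j$ given $Z_i$. Then \eqref{occ} holds. Given $Y$, the law of $Z_j$ is $\mu(\cdot\mid Y_i)$, and $Y_i$ is a best reply to it. This gives \eqref{C2}.

Conversely, suppose that $G$ is complete and $\mu$ is sustained. Use a.\ with $L=1$. Then $(Y_i,Z_{-i})$ has law $\mu$, and \eqref{C2}, for maps that depend only on $Y_i$, says that $\mu$ is a correlated equilibrium.
\end{proof}

\begin{rem}
Part b.\ recovers \cite[Corollary 1]{CD}. We have not used \cite[Theorem 6]{CD}, whose hypothesis on the empirical distribution is not sufficient by itself. In matching pennies, the periodic walks $0011\,0011\cdots$ and $0101\,0101\cdots$ have a uniform joint empirical distribution, but they do not form an equilibrium.
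\end{rem}

\subsection{Undecidability on general graphs}

For rational data and complete $G$, Corollary \ref{complete} decides membership in $\calU(G)$ by linear programming. For general $G$, Theorem \ref{main} detects non-membership after finitely many linear programs. We show that no decision procedure exists in general.

We use Hooper's theorem \cite{Hoo}: no algorithm decides whether a given Turing machine has an \emph{immortal configuration}, that is, a state and an arbitrary infinite tape content from which it never halts. The following affine encoding is standard (see \cite{BBKPT}). We include it for completeness.

\begin{lemma}\label{TM}
From a Turing machine with at least one instruction, one can compute a finite nonempty set $\calA$ and rational affine maps $I_a,O_a:[0,1]^2\to[0,1]^3$, $a\in\calA$, with the following property. The machine has an immortal configuration if and only if some infinite sequence $(a_t,v_t)$ in $\calA\times[0,1]^2$ satisfies
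\begin{equation}\label{traj}
O_{a_t}(v_t)=I_{a_{t+1}}(v_{t+1})\qquad\text{for all $t$.}
\end{equation}
\end{lemma}
\begin{proof}
Identify the states with distinct rationals in $[0,1]$, and the alphabet with $\{0,\dots,k-1\}$. The maps $\psi_\sigma(x)=(x+2\sigma)/(2k)$ send $[0,1]$ onto disjoint subintervals. Consider an instruction that reads $\sigma$ in state $q$, writes $\sigma'$ and enters state $q'$. If it moves right, it contributes the pair
\[
I(x,y)=(q,x,\psi_\sigma y),\qquad O(x,y)=(q',\psi_{\sigma'}x,y).
\]
If it moves left, it contributes, for each symbol $\theta$, the pair
\[
I(x,y)=(q,\psi_\theta x,\psi_\sigma y),\qquad O(x,y)=(q',x,\psi_\theta\psi_{\sigma'}y).
\]
A configuration consists of a state, the word to the left of the head read outwards, and the word that starts at the head. Encoding a word $\sigma_0\sigma_1\cdots$ by $\lim_n\psi_{\sigma_0}\cdots\psi_{\sigma_n}(0)$ turns an infinite computation into a solution of \eqref{traj}.

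Conversely, decode $x\in[0,1]$ into a word $w(x)$ by the recursion $w(\psi_\sigma x)=\sigma w(x)$, with $w(x)=00\cdots$ if $x$ lies in none of the subintervals. Decoding the last two coordinates of $I_{a_t}(v_t)$ turns a solution of \eqref{traj} into an infinite computation.
\end{proof}

\begin{theorem}\label{undec}
No algorithm decides whether $(0,1)\in\calU(G)$ for a given repeated $G$-game with two coalitions, rational payoffs, $G_1$ connected and $G_2$ complete.
\end{theorem}
\begin{proof}
Take the data of Lemma \ref{TM}. Let $f$ range over the six functions $\pm x_1,\pm x_2,\pm x_3$ on $\R^3$, and let $h$ range over $\Z_3$. The graph $G_1$ has the following nodes and edges.
\begin{itemize}
\item The nodes $(a,h)$, $a\in\calA$, form \emph{layer} $h$. Nodes in different layers are joined.
\item A node $k_h$ is joined to all the nodes of layers $h$ and $h+1$.
\item Two nodes $e_{h,f}$ and $e'_{h,f}$ are joined to each other and to all the nodes of layer $h-1$.
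\end{itemize}
This graph is connected. The graph $G_2$ is complete on $\calA\times\Z_3\times\{0,1\}^2$. Against $s_2=(a,h,v)$, the following nodes are called \emph{in phase}, and have the indicated payoffs:
\[
\begin{array}{c|cccc}
s_1&(a,h)&k_h,\ k_{h-1}&e_{h,f}&e'_{h-1,f}\\ \hline
\Pi_1&0&1&f(O_a(v))&-f(I_a(v))
\end{array}
\]
All other nodes give $\Pi_1=-2$. Let $\Pi_2=1$ if $s_1=(a,h)$, and $\Pi_2=0$ otherwise. The payoffs are affine in $v$, and we extend them to $v\in[0,1]^2$ by the same formulas. We show that $(0,1)\in\calU(G)$ if and only if \eqref{traj} has an infinite solution. Hooper's theorem then gives the result.

Suppose that $(a_t,v_t)$ solves \eqref{traj}, and put $b_t=(a_t,t\bmod3)$. For $t<L$, let $Y_1(t)=Z_1(t)=b_t$ and $Z_2(t)=(b_t,V_t)$, where $V_t\in\{0,1\}^2$ has mean $v_t$. Let $Y_2$ be an independent copy of $Z_2$. Every $[Y,Z;J]$ has mean payoff $(0,1)$, so $(Y,Z)$ is a $(2,L,0)$-certificate.

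For coalition 1, it is enough to consider a fixed walk, because $Y$ is independent of $Z_2$. If this walk is in phase at $t$ and $t+1$, and $h=t\bmod3$, then its move is one of
\begin{gather*}
b_t\to b_{t+1},\qquad b_t\to k_h,\qquad b_t\to e_{h+1,f},\qquad k_h\to k_h,\qquad k_h\to b_{t+1},\\
e_{h,f}\to e'_{h,f},\qquad e'_{h-1,f}\to b_{t+1}.
\end{gather*}
No such move leaves $k_{h-1}$ or enters $k_{h+1}$. So, in a maximal interval of times in phase, the nodes $k$ occur only at the endpoints. The nodes $e,e'$ occur in consecutive pairs $e_{h,f},e'_{h,f}$, except possibly at the endpoints. By \eqref{traj}, each pair has expected total payoff zero. Hence each maximal interval yields at most $2$ in expectation. Two such intervals are separated by a stage with payoff $-2$, so the expected total is at most $2$. Thus $(Y,Z)$ is a $(1,L,2/L)$-certificate, and $(0,1)\in\calU(G)$ by Theorem \ref{main}.

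Conversely, let $(0,1)\in\calU(G)$. For $L\ge D$, take a $(1,L,\kappa_1/L)$-certificate. By \eqref{C1} with $j=2$ and $J=\{2\}$, almost surely $Y_1$ stays in the layers and $Z_2(t)=(Y_1(t),V_t)$ for some $V_t\in\{0,1\}^2$. By \eqref{C2bis}, there is a value $y$ of $Y$, of positive probability, given which every walk of coalition 1 has expected total payoff at most $\kappa_1$. Write $y_1(t)=(a_t,h_t)$ and $v_t=\E(V_t\mid Y=y)$. Against the sequence $(a_t,h_t,v_t)$, the walk $y_1$ earns zero at each stage.

Fix $n\ge4$ and, for $L\ge n$, take $\lfloor L/n\rfloor$ disjoint windows of $n$ consecutive times. Define the \emph{gain} of a window as the largest total payoff, in that window, of a walk that agrees with $y_1$ at its two endpoints. Gains are nonnegative, and the optimal walks of different windows can be combined. So some window has gain at most $\kappa_1/\lfloor L/n\rfloor$. The gain is a continuous function of the data of the window, which range over a compact set. Letting $L\to\infty$, we obtain a sequence $(a_t,h_t,v_t)_{0\le t<n}$ of gain zero in which $(a_t,h_t)$ is a walk.

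Any three consecutive layers in this sequence are distinct. Otherwise they lie in some $\{h,h+1\}$, and replacing the middle node by $k_h$ gains $1$. Hence $h_{t+1}-h_t$ is constantly $1$ or constantly $-1$. Reversing the sequence preserves the gain, so we may assume that it is $1$. For $1\le t\le n-3$, we can then replace the nodes at $t$ and $t+1$ by $e_{h_t,f}$ and $e'_{h_t,f}$. Therefore
\[
f(O_{a_t}(v_t))-f(I_{a_{t+1}}(v_{t+1}))\le0
\]
for all six functions $f$, which is the equality in \eqref{traj}. So \eqref{traj} has finite solutions of every length. By compactness of $\calA\times[0,1]^2$, it has an infinite one.
\end{proof}

\section{Conclusions}

For finite, connected and decomposable graphs, and under minimal information, we have replaced the existence statement of \cite{CD} by a necessary and sufficient condition. It applies both to equilibrium payoffs and to limit empirical distributions. The condition is a single linear system on complete graphs, and an infinite sequence of linear systems in general. Theorem \ref{undec} shows that the general case has no decidable description.

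The results depend on the payoff criterion of Definition \ref{eq}. In our equilibria a deviation may be profitable over long periods, and is only neutralized along a sequence of horizons. We make no claim about discounted payoffs or about maximal information.

For three or more coalitions, Proposition \ref{prod} gives a sufficient condition for a payoff to be attained by Markov chains, and Theorem \ref{markov} shows that some payoffs are not. An exact description of the Markovian equilibrium payoffs in that case remains open.

\end{document}
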